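# The memory cost of correcting discount-factor mismatch in on-policy policy gradient methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy gradient weights states by a discounted distribution, whereas on-policy data are undiscounted. The factor $\gamma^t$ repairs this mismatch but wastes late samples. The averaging correction of Che, Vasan and Mahmood (2023) recovers them by learning an extra function of the state. We determine how much memory any such improvement requires.

Consider tasks with $n$ states, trajectories of a fixed length $T\ge 1/(1-\gamma)$, gradient samples bounded by one, a correction bounded by two, and per-state mean gradients bounded by $\delta\le T^{-1/2}$. Let $\epsilon\le\delta/n$, let the truncation error be small compared with $\epsilon$, and let $M$ be at least of order $\log(nT/\epsilon)$. For agents that keep $M$ bits between trajectories, estimating the gradient to accuracy $\epsilon$ takes
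$$\Theta\left(\frac1{\epsilon^2}\min\left\{1-\gamma,\ \frac{1+n/M}{T}\right\}\right)$$
trajectories in the worst case. The lower bound covers every algorithm. It also applies to finding a good policy with one parameter, and it shows that storing a whole trajectory in the buffer is worth at most one bit of lasting memory. The upper bound comes from a randomized averaging correction that needs no mixing assumption. For larger $\delta$, the bounds match up to a factor $\log n$ in the memory.

## 1. Introduction

On-policy methods collect states without discounting, but the policy gradient theorem asks for discounted states (Sutton et al., 1999). Multiplying the sample at step $t$ by $\gamma^t$ removes the bias and needs almost no memory. However, it effectively uses only the first $H=1/(1-\gamma)$ steps of a trajectory of length $T$.

Che et al. (2023) replace $\gamma^t$ by its average over the visits to each state. When late states resemble early ones, this can increase the number of useful samples by a factor of order $T/H$. A table of these averages is too large for most tasks, so they fit a network. Their algorithm collects a buffer, updates its networks and then discards the buffer.

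How small can the extra network be? The gradient may be a single number, so an agent might hope to get the benefit of averaging without storing the correction. It might also hope to replace the network with a moderately large buffer.

We show that both hopes fail in the worst case, and we find the exact order of the tradeoff. Under the assumptions in the abstract, which are stated fully in Corollary 6.1, there are three regimes.

| Memory in bits | Trajectories needed | Consequence |
|---|---|---|
| $M\le nH/T$ | $(1-\gamma)/\epsilon^2$ | $\gamma^t$ is optimal up to a constant |
| $nH/T\le M\le n$ | $n/(MT\epsilon^2)$ | the gain is proportional to the memory |
| $M\ge n$ | $1/(T\epsilon^2)$ | the full gain $T/H$ is attained |

Thus the full gain needs a constant number of bits per state, and a constant number suffices. The lower bound already holds on an enlarged version of the two-state counterexample of Che et al., where the correction is smaller than two and the exact state-value critic is known.

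## 2. Background

### Markov Decision Process

We consider a finite Markov decision process with initial distribution $\rho$ and discount $\gamma\in(0,1)$. The policy $\pi_\theta$ has a scalar parameter, and the objective is $J(\theta)=(1-\gamma)\mathbb E\sum_{t\ge0}\gamma^tR_{t+1}$. The environment restarts from $\rho$ every $T\ge H$ steps.

Each transition supplies a *gradient sample* $\psi_t\in[-1,1]$. This is a fixed function of $(S_t,A_t,R_{t+1},S_{t+1})$, such as the score times the temporal-difference error. Write $p_t(s)=P(S_t=s)$ and
$$f(s)=\mathbb E[\psi_t\mid S_t=s],\qquad d_{\pi,\gamma}(s)=(1-\gamma)\sum_{t\ge0}\gamma^tp_t(s),\qquad g=\sum_s d_{\pi,\gamma}(s)f(s).$$
The goal is to estimate $g$. With an exact critic, $g=J'(\theta)$.

### State Distributions and Corrections

Define
$$d_T(s)=\frac1T\sum_{t<T}p_t(s),\qquad \nu(s)=(1-\gamma)\sum_{t<T}\gamma^tp_t(s),\qquad c(s)=\frac{\nu(s)}{d_T(s)},$$
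with $0/0=0$. The function $c$ is the large-buffer limit of the averaging correction computed by Che et al.

For $0<\delta\le1$, let $\mathcal P(n,\delta)$ be the class of irreducible tasks with at most $n$ states, $|f|\le\delta$ and $c\le2$.

On this class, the $\gamma^t$ estimate $(1-\gamma)\sum_{t<T}\gamma^t\psi_t$ has bias at most $\delta\gamma^T$. Splitting $\psi_t$ into $f(S_t)$ and a martingale difference bounds its variance by
$$2\delta^2+2(1-\gamma).\tag{1}$$
The first term comes from not knowing the state distribution. The second is the sampling noise that averaging can reduce.

### Agents with Bounded Memory

An *$(M,b)$-agent* receives trajectories in consecutive buffers of $b$ trajectories. Within a buffer, its storage and computation are unlimited. Between buffers, it retains $M$ bits. It knows the buffer index and has free access to a random seed. Its output may depend on its memory and on the last buffer.

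Algorithm 1 of Che et al., run in finite precision, is such an agent. Its memory consists of its network parameters and optimizer state.

Let $k^*(\epsilon)$ be the least number of trajectories with which an $(M,b)$-agent estimates $g$ to within $\epsilon$, with probability at least $3/4$, on every task in $\mathcal P(n,\delta)$. Our bounds use the function
$$\Phi(x)=\delta^2+\min\left\{1-\gamma,\ \frac{1+n/x}{T}\right\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3. Related Works

Thomas (2014) and Nota and Thomas (2020) study the bias caused by the missing discount. Che et al. (2023) introduce the averaging correction and bound the error of the reweighted state distribution. In the tabular case that distribution equals the one given by $\gamma^t$, so their bound does not quantify a gain. Che et al. (2025) extend the regression to off-policy data.

Liu, Bacon and Brunskill (2020) show that even exact marginal ratios need not reduce variance. Metelli, Mutti and Restelli (2023) give minimax bounds for discounted means when the learner controls the resets. None of these works restricts memory, and we know of no earlier memory lower bound for correcting the mismatch.

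The closest result is the streaming uniformity bound of Diakonikolas et al. (2019). They show that $\Omega(n/(M\epsilon^2))$ samples are needed, which has the shape of our middle regime. We borrow their paired states, which go back to Paninski (2008), and their idea of matching stored samples against a longer stream. Their argument charges memory after every sample. Here, arbitrarily long buffers are free, visits are dependent, and each restart gives strong information about the hidden parameter.

Hadar et al. (2019) prove communication lower bounds for estimating a correlation, and our hard gradient is also a correlation. We use the bound of Barnes, Han and Özgür (2020) on the Fisher information of a short message. Wu, Wang and Deng (2026) apply Fisher information to streaming estimation of a mean vector. Our interpolation by rotation is modelled on the Maurey–Pisier argument (Pisier, 1986). The analysis of our algorithm uses a variant of Kac's (1947) return-time identity.

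## 4. Memory Lower Bound

### A Hard Family

The states are $S=(I,Z)\in\{1,\dots,h\}\times\{\pm1\}$, and we call $I$ the *pair*. The actions are $\pm1$. Whatever the action, the state stays unchanged with probability $\gamma$ and is otherwise redrawn uniformly.

There are two unknown vectors, $u\in[-1,1]^h$ and $\mu\in[-\delta,\delta]^h$. Rewards take values in $\{\pm1\}$, and
$$\rho(i,z)=\frac{1+zu_i}{2h},\qquad \mathbb E[R\mid S=(i,z),A=a]=az\mu_i .$$
All states share the policy $\pi_\theta(a)\propto e^{a\theta}$.

At $\theta=0$, the state values vanish, so the exact-critic sample is $\psi_t=A_tR_{t+1}$ and $f(i,z)=z\mu_i$. Since $p_t(i,z)=(1+\gamma^tzu_i)/(2h)$,
$$J(\theta)=g\tanh\theta,\qquad g=\frac{1}{(1+\gamma)h}\sum_i u_i\mu_i.\tag{2}$$
The stationary distribution is uniform, so the uncorrected gradient is zero.

These tasks satisfy $c\le2$. If $zu_i\ge0$, then $\nu\le1/h$ and $d_T\ge1/(2h)$ at $(i,z)$. Otherwise $p_t(i,z)$ increases with $t$, and Chebyshev's sum inequality gives $c(i,z)\le1$. Hence the family lies in $\mathcal P(n,\delta)$ whenever $2h\le n$.

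### The Lower Bound

**Theorem 4.1 (Memory Lower Bound).** *Let $n\ge40$, $T\ge H$, $M,b\ge1$ and $0<\epsilon\le\delta/16$. Then*
$$k^*(\epsilon)\gtrsim\frac{\Phi(M+b)}{\epsilon^2}.$$
*The same bound holds for an agent that chooses its actions freely and must return, with probability at least $3/4$, a parameter whose objective is within $\epsilon$ of $\sup_\theta J(\theta)$ on every task of the hard family with $2h\le n$.*

Only the sum $M+b$ appears. A buffered trajectory of any length therefore counts for no more than one bit in the bound.

To prove the theorem, draw independent uniform angles $\alpha_1,\dots,\alpha_h$ and set
$$u_i=\cos\alpha_i,\qquad \mu_i=\eta\cos(\alpha_i+\phi).\tag{3}$$
A half turn of $\phi$ reverses the gradient. The next proposition says that an agent's answer cannot follow this rotation quickly.

**Proposition 4.2.** *Let $0<\eta\le1/2$ and $T\ge H$. Let $W\in\{0,1\}$ be the output of an $(M,b)$-agent after $k$ trajectories, and let $p(\phi)=\mathbb EW$ under (3). Then*
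$$|p'(\phi)|\le\eta\sqrt k\,\min\left\{\sqrt{2T},\ 82\sqrt{H+\frac{T(M+b)}h}\right\}.$$

The rewards reveal $\mu_i$, but they do not reveal the sign of $d\mu_i/d\phi$. Within a block of trajectories, the agent can learn this sign only from its incoming memory or from a trajectory that starts in pair $i$. These two sources give the terms $M$ and $b$. A multiscale decomposition prevents heavily visited pairs from costing a logarithmic factor. Both proofs are in Appendix A.

## 5. A Matching Algorithm

We store the correction as a small collection of *tokens*. A token is placed on a state drawn from the discounted distribution. It then gives weight to the next few visits to that state, however late they occur.

The parameters are a partition of the states into $q$ groups, a capacity $m$, a mean lifetime $r\ge1$ and a quota $K$.

**Algorithm 1: Averaging Correction with Tokens**

Set a running total to zero. For each group $G$, empty the token table and repeat the following until $K$ trajectories have been admitted.

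1. Start a trajectory under $\pi_\theta$. *Admit* it if the table holds fewer than $m$ tokens. If it is admitted, draw $\tau\ge0$ with $P(\tau=t)=(1-\gamma)\gamma^t$.
2. For $t=0,\dots,T-1$:
   - If the trajectory is admitted, $t=\tau$ and $S_t\in G$, place a token on $S_t$.
   - Let $w_t$ be the number of tokens on $S_t$. Add $w_t\psi_t$ to the total.
   - Delete each token on $S_t$ independently with probability $1/r$.

Return $\hat g=\text{total}/(Kr)$.

The guarantee depends on $\Lambda=\sum_sc(s)$ and $\chi=\sum_s d_T(s)c(s)^2$.

**Theorem 5.1.** *On any finite task with $|\psi_t|\le1$ and $|f|\le\delta$, Algorithm 1 holds at most $m$ tokens and uses at most $K\big(q+r\Lambda/(mT)\big)$ trajectories in expectation. Its output satisfies*
$$\mathbb E|\hat g-g|\le\sqrt{\frac{1/r+2\chi/T}{K}}+\delta\left(\sqrt{\frac2K}+\frac{qm}K+\gamma^T\right).$$

No mixing assumption is needed, because the expected time that a token occupies the table is controlled by $c$ alone. The proof is in Appendix B.

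## 6. The Memory–Sample Tradeoff

Combining the two theorems gives the rate announced in the introduction. The proof is in Appendix C.

**Corollary 6.1.** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$n\ge40,\quad T\ge H,\quad 16\delta\gamma^T\le\epsilon\le\delta/n,\quad M\ge C_0\log(nT/\epsilon),\quad 1\le b\le M.$$
*Then*
$$\Phi(M)\lesssim\epsilon^2k^*(\epsilon)\lesssim\Phi(M/\log n).$$
*If also $\delta\le T^{-1/2}$, then*
$$k^*(\epsilon)\asymp\frac1{\epsilon^2}\min\left\{1-\gamma,\ \frac{1+n/M}T\right\}.$$

The condition $\delta\le T^{-1/2}$ describes the regime in which the full gain $T/H$ is possible. For much larger $\delta$, the term $\delta^2$ in Theorem 4.1 rules out that gain even with unlimited memory.

## 7. Conclusion

When the per-state mean gradients are at most $T^{-1/2}$, and under the conditions of Corollary 6.1, the best worst-case gain over the $\gamma^t$ rate is of order
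$$1+(1-\gamma)T\min\{1,M/n\}.$$
The extra storage used by the averaging correction is therefore necessary, and a token table uses it optimally up to a constant.

The lower bound concerns worst-case tasks with sampled rewards and a fixed restart period. Structured tasks or exact action values can make the problem easier. We leave a factor $\log n$ in the memory when $\delta>T^{-1/2}$, and we do not claim tightness when $b>M$.

## Appendix A. Proof of the Memory Lower Bound

### A.1 The Score

It suffices to prove Proposition 4.2 for each fixed seed, so assume that the agent is deterministic. In this subsection, $t$ ranges over all $kT$ transitions.

Put $Y_t=A_tZ_tR_{t+1}$. Given the past and the action, $Y_t\in\{\pm1\}$ has mean $\mu_{I_t}$. We may therefore generate all states first, then generate the $Y_t$ independently, and set $R_{t+1}=A_tZ_tY_t$. However the agent chooses actions, its memory after a buffer is a function of its previous memory and of the states and $Y$'s in that buffer.

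Only the law of the $Y_t$ depends on $\phi$. Differentiating it gives
$$p'(\phi)=\mathbb E\Big[W\sum_t\mu'_{I_t}\xi_t\Big],\qquad \mu_i'=-\eta\sin(\alpha_i+\phi),\qquad \xi_t=\frac{Y_t}{1+Y_t\mu_{I_t}}.\tag{4}$$
Given $\alpha$ and the states, the $\xi_t$ are independent and centered. Each has variance at most $4/3$ and lies in an interval of length at most $8/3$. Using Hoeffding's lemma, we have conditionally
$$\mathbb E\xi_t^2\le2,\qquad \mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2}\quad(\lambda\in\mathbb R).\tag{5}$$
Cauchy–Schwarz now gives the first bound, $|p'(\phi)|\le\eta\sqrt{2kT}$.

### A.2 Levels

Set
$$B=b\left\lceil\frac{hH}{bT}\right\rceil,\qquad L=\frac{BT}h,\qquad D=\lceil8L\rceil.$$
Then $H\le L\le H+bT/h$ and $D\le9L$. Let $\ell^*$ be the least nonnegative integer with $2^{\ell^*}B\ge k$.

For $0\le\ell\le\ell^*$, divide the trajectories into consecutive *$\ell$-blocks* of $2^\ell B$ trajectories, with the last block possibly shorter. Every block boundary is a buffer boundary.

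Assign a level to each transition as follows. For $\ell=0,\dots,\ell^*-1$ in turn, in each $\ell$-block and for each pair $i$, give level $\ell$ to the first $D$ unassigned visits to $i$, or to all of them if there are fewer. Give level $\ell^*$ to every remaining transition. Whether a transition has level $\ell$ depends only on the states in its $\ell$-block.

**Lemma A.1.** *Fix an $\ell$-block, a trajectory in it and a pair $i$. Let $X$ count the block's visits to $i$ that have level at least $\ell$. Conditional on that trajectory starting in pair $i$, we have $\mathbb EX\le28L\,4^{-\ell}$.*

*Proof.* The pair process starts uniformly and is redrawn uniformly with probability $1/H$ at each step. Its law does not depend on $\alpha$.

Put $x=1/(2L)$, $a=H/L\le1$ and $\kappa=a/(hH)=1/(BT)$. For a function $v$ on pairs with average $\bar v$, define
$$(\mathcal Kv)(j)=(1+x)^{\mathbf 1[j=i]}\big(\gamma v(j)+(1-\gamma)\bar v\big).$$
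The function $w(j)=1+a\mathbf 1[j=i]$ satisfies $\mathcal Kw\le(1+\kappa)w$. For $j\ne i$ this is an equality. For $j=i$, it follows from
$$(1+x)(1+\gamma a+\kappa)\le(1+\kappa)(1+\gamma a+2x)=(1+\kappa)(1+a).$$

If $V$ counts the visits to $i$ in one trajectory, then
$$\mathbb E[(1+x)^V\mid I_0=j]=(\mathcal K^T\mathbf 1)(j)\le e^{1/B}w(j).$$
This is at most $2e^{1/B}$ for $j=i$. Its average over $j$ is at most $e^{2/B}$, because $a/h=H/(BT)\le1/B$.

Let $y_\ell$ be the largest value of $\mathbb E(1+x)^X-1$ over $\ell$-blocks, either without conditioning or conditional on one trajectory starting in $i$. Independence of the trajectories gives $y_0\le2e^2-1<14$.

Since $D\ge4/x$ and $x\le1$, we have $(1+x)^D\ge16$. Therefore
$$(1+x)^{(X-D)_+}-1\le\frac{(1+x)^X-1}{16}.$$
The count for an $(\ell+1)$-block is the sum of at most two independent overflows $(X-D)_+$. By induction,
$$y_{\ell+1}\le(1+y_\ell/16)^2-1\le y_\ell/4.$$
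Finally, Bernoulli's inequality gives $\mathbb EX\le y_\ell/x\le28L\,4^{-\ell}$. ∎

Fix a level $\ell$ and index its blocks by $j$. Let $\mathcal E_j$ be the set of pairs in which some trajectory of block $j$ starts. Let $N_{j,i}$ count the block's level-$\ell$ visits to pair $i$, and let $\Xi_{j,i}$ be the sum of $\xi_t$ over those visits. Summing Lemma A.1 over trajectories gives
$$\mathbb E\sum_j\sum_{i\in\mathcal E_j}N_{j,i}\le28kL\,4^{-\ell}.\tag{6}$$
The contribution of level $\ell$ to the score in (4) is $\Psi_\ell=\sum_j\langle\mu',\Xi_j\rangle$.

### A.3 Hidden Signs

**Lemma A.2.** *Condition on $\mu$ and on the states of block $j$. Then the magnitudes $|\mu_i'|$ are determined, and the signs of $\mu_i'$ for $i\notin\mathcal E_j$ are independent and uniform. This remains true after also conditioning on the $Y$'s of the block.*

*Proof.* The angles $\alpha_i+\phi$ are independent and uniform. Given their cosines, their sines have determined magnitudes and independent uniform signs. The likelihood of the block's states depends on $\alpha$ only through $(\alpha_i)_{i\in\mathcal E_j}$. The likelihood of its $Y$'s, given the states, depends only on $\mu$. Bayes' rule gives the claim. ∎

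**Lemma A.3.** *Let $\zeta$ be a vector of independent uniform signs. Let $(A_\sigma)$ be at most $2^M$ fixed positive semidefinite matrices with $\|A_\sigma\|\le\beta$ and $\operatorname{tr}A_\sigma\le2\beta M$, where $\beta>0$. Then $\mathbb E\max_\sigma\zeta^\top A_\sigma\zeta\le8\beta M$.*

*Proof.* Let $\mathsf G$ be an independent standard Gaussian vector. For each $A=A_\sigma$,
$$\mathbb Ee^{\zeta^\top A\zeta/(4\beta)}=\mathbb Ee^{\langle\mathsf G,A^{1/2}\zeta\rangle/\sqrt{2\beta}}\le\mathbb Ee^{\mathsf G^\top A\mathsf G/(4\beta)}=\det\Big(I-\frac A{2\beta}\Big)^{-1/2}\le e^{\operatorname{tr}A/(2\beta)}\le e^M.$$
We used $\cosh y\le e^{y^2/2}$, and $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/2$. Jensen's inequality bounds the expected maximum by $4\beta\ln(2^Me^M)\le8\beta M$. ∎

### A.4 Proof of Proposition 4.2

We show that every level satisfies
$$\big(\mathbb E[W\Psi_\ell]\big)^2\le576\,\eta^2k\,2^{-\ell}\,(L+MT/h).\tag{7}$$

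**The top level.** At level $\ell^*$ there is a single block. The output $W$ is a function of the states and the $Y$'s, and $\Xi_1$ is a function of these and $\mu$. By Lemma A.2, the pairs outside $\mathcal E_1$ contribute zero to $\mathbb E[W\Psi_{\ell^*}]$. By (5) and (6), the remaining part of $\Psi_{\ell^*}$ has second moment at most $56\eta^2kL\,4^{-\ell^*}$. This gives (7).

**The information in one block.** Now let $\ell<\ell^*$, so that $N_{j,i}\le D$. Let $\sigma_j$ be the memory after block $j$, with $W$ taking the place of the last memory.

Fix $\mu$, the states of block $j$ and a possible incoming memory $\sigma$. The outgoing memory is then a function of the block's $Y$'s. Let $Q(\sigma')$ be the probability that it equals $\sigma'$, and let $v_j(\sigma,\sigma')$ be the conditional mean of $\Xi_j$ on that event. Define
$$F_{j,\sigma}=\sum_{\sigma'}Q(\sigma')\,v_j(\sigma,\sigma')v_j(\sigma,\sigma')^\top.$$
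We claim that
$$F_{j,\sigma}\preceq2\operatorname{diag}(N_{j,i})\preceq2DI,\qquad \operatorname{tr}F_{j,\sigma}\le4DM.\tag{8}$$

The first bound holds because conditional expectation reduces covariance. For the second, (5) and Jensen's inequality give, for every unit vector $e$ and every $\lambda>0$,
$$\lambda\langle e,v_j(\sigma,\sigma')\rangle\le\lambda^2D+\ln\frac1{Q(\sigma')}.$$
Optimizing gives $\|v_j(\sigma,\sigma')\|^2\le4D\ln(1/Q(\sigma'))$. The entropy of $Q$ is at most $M\ln2$, which proves (8).

**Adding the blocks.** Given $\alpha$ and all states, the $Y$'s of different blocks are independent. Specifying all the memories $\sigma_j$ imposes one separate constraint on each block. Hence
$$\mathbb E\big[\langle\mu',\Xi_j\rangle\,\big|\,\alpha,\text{all states},\text{all memories}\big]=\langle\mu',v_j(\sigma_{j-1},\sigma_j)\rangle=:\Delta_j.$$
Given $\alpha$ and all states, the $\Delta_j$ are martingale differences with respect to the successive memories. Since $W$ is the last memory,
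$$\big(\mathbb E[W\Psi_\ell]\big)^2\le\sum_j\mathbb E\Delta_j^2=\sum_j\mathbb E\big[\mu'^\top F_{j,\sigma_{j-1}}\mu'\big].\tag{9}$$

For block $j$, write $\mu'=\mu'_{\rm in}+\mu'_{\rm out}$, where the two parts are supported on $\mathcal E_j$ and on its complement. By (8),
$$\mu'^\top F_{j,\sigma_{j-1}}\mu'\le4\eta^2\sum_{i\in\mathcal E_j}N_{j,i}+2\max_\sigma\,\mu_{\rm out}'^\top F_{j,\sigma}\,\mu'_{\rm out}.$$
Taking the maximum removes all dependence on earlier blocks.

Condition only on $\mu$ and the states of block $j$. This fixes every $F_{j,\sigma}$, as well as $\Gamma=\operatorname{diag}(|\mu'_i|\mathbf 1[i\notin\mathcal E_j])$. By Lemma A.2 and (8), Lemma A.3 applies to $A_\sigma=\Gamma F_{j,\sigma}\Gamma$ with $\beta=2D\eta^2$. The expected maximum is therefore at most $16DM\eta^2\le144LM\eta^2$.

Since $k>2^\ell B$, there are at most $2k/(2^\ell B)$ blocks. Using (6) and $L/B=T/h$, the right side of (9) is at most
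$$112\,\eta^2kL\,4^{-\ell}+576\,\eta^2k\,(MT/h)\,2^{-\ell}.$$
This proves (7).

Finally, take square roots in (7) and sum over levels. We have $24\sum_{\ell\ge0}2^{-\ell/2}<82$ and $L\le H+bT/h$, which gives the second bound of the proposition. ∎

### A.5 Proof of Theorem 4.1

An $\epsilon$-accurate estimate has the sign of $g$ whenever $|g|>\epsilon$. By (2), so does an $\epsilon$-optimal parameter. Let $W$ indicate that the agent's output is positive.

Take $h=\lfloor n/2\rfloor\ge20$ and $\eta=8\epsilon\le\delta/2$ in (3). The average of $\cos^2\alpha_i$ has mean $1/2$ and variance $1/(8h)$. It is therefore at least $1/4$ with probability at least $1-2/h\ge0.9$.

On this event, (2) gives $g>\epsilon$ at $\phi=0$ and $g<-\epsilon$ at $\phi=\pi$. Thus
$$p(0)-p(\pi)\ge0.675-0.325=0.35.$$
Integrating Proposition 4.2 over $\phi$ gives
$$k\epsilon^2\gtrsim\max\left\{\frac1T,\ \frac1{H+T(M+b)/h}\right\}\gtrsim\min\left\{1-\gamma,\ \frac{1+n/(M+b)}T\right\}.$$

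For the term $\delta^2$, take $h=1$, $\mu_1=\delta$ and $u_1=\pm v$, where $v=2\epsilon/\delta\le1/8$. The two gradients have opposite signs and magnitude greater than $\epsilon$. The two tasks differ only in their initial distributions, so their Kullback–Leibler divergence per trajectory is
$$v\ln\frac{1+v}{1-v}\le3v^2.$$
Success requires total variation distance at least $1/2$. Pinsker's inequality gives $k\ge\delta^2/(24\epsilon^2)$. Combining the two lower bounds proves the theorem. ∎

## Appendix B. Proof of the Error Bound for the Algorithm

Deleting a token with probability $1/r$ after each use is equivalent to giving it an independent geometric number of uses $U\ge1$. This number satisfies $\mathbb EU=r$ and $\mathbb EU^2\le2r^2$.

**Lemma B.1.** *Create a token at time $\tau$ of a fresh trajectory, provided that $\tau<T$, and suppose that the table is never emptied. Let $X$ be its state, and let $\mathcal L$ count the later trajectories at whose start it is alive. Then*
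$$\mathbb E\big[\mathcal L\,\mathbf 1[X=s]\big]\le\frac{r\,c(s)}T.$$

*Proof.* Assume $d_T(s)>0$, since otherwise both sides vanish. Put $\lambda=1-1/r$, and let $V$ count the visits to $s$ in one trajectory.

Let $e(t)$ be the expectation of $\lambda$ raised to the number of visits to $s$ in $T-t$ steps of the chain started at $s$, counting the initial visit. The function $e$ is nondecreasing. A token created at $(t,s)$ survives its own trajectory with probability $e(t)$. It survives each later trajectory with probability $\mathbb E\lambda^V<1$. Thus
$$\mathbb E\big[\mathcal L\,\mathbf 1[X=s]\big]=\frac{\sum_{t<T}(1-\gamma)\gamma^tp_t(s)e(t)}{1-\mathbb E\lambda^V}.$$

The factor $\gamma^t$ decreases while $e(t)$ does not. Chebyshev's sum inequality, with weights $p_t(s)$ of total mass $Td_T(s)$, bounds the numerator by
$$\frac{c(s)}T\sum_{t<T}p_t(s)e(t).$$
Counting the visits to $s$ backwards from the end of a trajectory gives
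$$\sum_{t<T}p_t(s)e(t)=\mathbb E[\lambda+\dots+\lambda^V]\le r\,(1-\mathbb E\lambda^V).$$
The lemma follows. ∎

*Proof of Theorem 5.1.* A trajectory adds at most one token, and only when the table is not full. The capacity is therefore respected.

**Number of trajectories.** Let $a_j(s)$ be the number of tokens on $s$ at the start of trajectory $j$. Admission is decided before a trajectory is seen. Tokens on $s$ are created only by the $K$ trajectories admitted for the group of $s$, and emptying the table only shortens their lives. Lemma B.1 gives
$$\mathbb E\sum_ja_j(s)\le\frac{Kr\,c(s)}T.\tag{10}$$
Every trajectory that is not admitted has $\sum_sa_j(s)=m$. The expected number of these is at most $Kr\Lambda/(mT)$, and exactly $qK$ trajectories are admitted.

**Noise.** Let $t$ range over all transitions. The weight $w_t$ is fixed before $\psi_t$ is drawn. Hence $\sum_tw_t(\psi_t-f(S_t))$ is a martingale sum with second moment at most $\mathbb E\sum_tw_t^2$.

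The sum $\sum_tw_t^2$ equals the total number of token uses plus twice the number of uses shared by unordered pairs of tokens. The expected total number of uses is at most $\sum_GKr\,\nu(G)\le Kr$.

A token created in trajectory $j$ at state $X$ shares at most $U$ uses with each of at most $a_j(X)$ older tokens. Given the past, the expected number of these shared uses is at most $r\sum_s\nu(s)a_j(s)$. By (10) and $\sum_s\nu(s)c(s)=\chi$,
$$\mathbb E\sum_tw_t^2\le Kr+\frac{2Kr^2\chi}T.$$
Dividing by $(Kr)^2$ and taking a square root gives the first error term.

**Mean gradients.** Let $U^\circ$ be the number of uses that a token loses when its phase ends. Then
$$\sum_tw_tf(S_t)=\sum_{\rm tokens}(U-U^\circ)f(X).$$

Because admission depends only on the past, the $qK$ admitted trajectories give independent contributions $Uf(X)$, where the contribution is zero if no token is created. Their sum, divided by $Kr$, has mean $\sum_s\nu(s)f(s)$ and variance at most $2\delta^2/K$. This mean is within $\delta\gamma^T$ of $g$.

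At most $m$ tokens remain at the end of each of the $q$ phases. Given the history of deletions, each has $r$ unused uses in expectation, by memorylessness. Their total contribution to the expected error is at most $\delta qm/K$. Adding the bounds proves the theorem. ∎

## Appendix C. Proof of the Tradeoff

The lower bound in Corollary 6.1 follows from Theorem 4.1, because $\epsilon\le\delta/n\le\delta/16$ and $\Phi(M+b)\ge\Phi(M)/2$.

For the upper bounds, it suffices to take $b=1$. On $\mathcal P(n,\delta)$ we have $\Lambda\le2n$ and $\chi\le2$. Below, $C$ is a sufficiently large absolute constant.

We use three estimators. Each has expected error at most $3\epsilon/32$, of which at most $\epsilon/16$ comes from truncation.

**The $\gamma^t$ correction.** By (1), $O((\delta^2+1-\gamma)/\epsilon^2)$ trajectories suffice.

**Tokens when $\delta\le T^{-1/2}$.** Take $m=\min\{n,\lfloor M/4\rfloor\}$, and split the states into $q=\lceil n/m\rceil$ groups of size at most $m$. Set $r=T$ and $K=\lceil C/(T\epsilon^2)\rceil$.

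The table is a multiset of at most $m$ tokens on at most $m$ states. It has at most $\binom{2m}m\le4^m$ possible values, so it fits in $M/2$ bits.

We have $K\ge C\delta^2/\epsilon^2$, $qm\le2n$ and $\epsilon\le\delta/n$. Apart from truncation, the error in Theorem 5.1 is therefore at most
$$\epsilon\left(\sqrt{5/C}+\sqrt{2/C}+2/C\right)\le\epsilon/32.$$
The expected number of trajectories is at most
$$\frac{4Kn}m\lesssim\frac{1+n/M}{T\epsilon^2}.$$

**Tokens for general $\delta$.** Take $q=1$ and $m=\min\{n,\lfloor M/(2\log_2(n+1))\rfloor\}$. Listing the tokens takes at most $M/2$ bits.

If $mT<n$, the $\gamma^t$ correction already attains the bound $\Phi(M/\log n)/\epsilon^2$ up to a constant. Otherwise set
$$r=\frac{mT}n,\qquad K=\left\lceil\frac{C}{\epsilon^2}\Big(\delta^2+\frac n{mT}\Big)\right\rceil.$$
Since $1/r+2\chi/T\le5n/(mT)$, the same error bound holds. The expected number of trajectories is at most $3K$.

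**Finite precision and stopping.** Round each $\psi_t$ to a multiple of $\epsilon/32$. For the $\gamma^t$ correction, round each trajectory's estimate instead. The normalized weights have expected sum at most one, so rounding adds at most $\epsilon/32$ to the expected error. The expected error is then at most $\epsilon/8$.

Stop the token algorithm after eight times the bound on its expected number of trajectories. By two applications of Markov's inequality, it finishes and has error at most $\epsilon$ with probability at least $3/4$. The running total and the counters take $O(\log(nT/\epsilon))$ bits, which is at most $M/2$ when $C_0$ is large enough.

Choosing the best applicable estimator gives both upper bounds. When $\delta^2\le1/T$, the term $\delta^2$ in $\Phi$ is absorbed by the minimum, because $T\ge H$. ∎
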